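# The Limits of Debiasing Distributed Spectral Methods with Surrogate Sketching and Scaled Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of an average of sketched estimates is limited by their common bias. Dereziński, Bartan, Pilanci and Mahoney removed this bias for ridge regression and the regularized Newton step by combining determinantal row sampling with a rescaled regularizer. We determine which spectral methods admit such a correction. Let $f$ be continuous on $[0,\infty]$, and suppose that $f(A^\top A)$ is estimated by applying $f$ to the Gram matrix of $m$ reweighted rows of an $n\times d$ matrix $A$. The rows and weights may follow any data-dependent distribution. If $f$ or $-f$ is operator monotone, then $d$ rows suffice for zero bias. For every other $f$, the optimal worst-case bias is $\Omega(d/m)$, which is tight under a regularity condition. In particular, one regularized Newton step can be debiased, but two steps on the same sketch cannot, and neither can early-stopped gradient flow. If the sketch must also be a good spectral approximation of the data, then ridge regression is the only regular method that can be debiased.

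## 1 Introduction

Suppose that a matrix $A\in\mathbb R^{n\times d}$ is too tall for one machine, so that each of $q$ workers receives a small reweighted subset of its rows. Every worker runs the method that we would have liked to run on $A$, and the outputs are averaged. As $q$ grows, the error of the average converges to the bias of a single output. For ridge regression, Dereziński, Bartan, Pilanci and Mahoney [1] made this bias exactly zero. They draw the rows from a determinantal distribution, called a *surrogate sketch*, and replace the regularizer $\lambda$ by $\lambda'=\lambda(1-d_\lambda/m)$. Here $m$ is the sketch size and $d_\lambda=\operatorname{tr}A^\top A(A^\top A+\lambda I)^{-1}$.

Ridge regression is one of many methods that act through a function of the Gram matrix. Others include early stopping, iterated regularization and inverse-root preconditioning. One might expect each of them to have a surrogate sketch and a rescaling rule of its own. In this paper we show that this is false: the only such methods that can be debiased are mixtures of the ones treated in [1].

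### 1.1 Debiasing via Ridge Mixtures

Write $a_i^\top$ for the rows of $A$, let $\Sigma=A^\top A$, and let $\|\cdot\|$ be the spectral norm. A *filter* is a continuous function $f:[0,\infty]\to\mathbb R$. The basic example is
$$r_s(x)=\frac1{1+sx},\qquad\text{for which}\quad r_{1/\lambda}(\Sigma)=\lambda(\Sigma+\lambda I)^{-1}.$$

For concreteness, consider least squares with $b=Ax^*$. A Newton step with regularizer $\lambda$ multiplies the error $x-x^*$ by $r_{1/\lambda}(\Sigma)$. Taking $p$ such steps gives the filter $(1+x/\lambda)^{-p}$, and running gradient flow for time $t$ gives $e^{-tx}$. A worker that runs one of these methods on its own rows applies the same filter to its own Gram matrix.

**Definition 1.** A *sketch of size $m$* for $A$ is a random vector $w\in\mathbb R_{\ge0}^n$ whose expected number of nonzero entries is at most $m$. Its *bias* for a filter $f$ is
$$\big\|\mathbb E f(\hat\Sigma)-f(\Sigma)\big\|,\qquad\text{where}\quad\hat\Sigma=\sum_i w_ia_ia_i^\top .$$

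The law of $w$ may depend on $A$ and $f$ in any way. Multiplying all weights by a constant retunes $\lambda$ or $t$, so scaled regularization is included, even with a random scale.

**Definition 2.** Consider filters of the form $f=c_0+\int r_s\,\omega(ds)$. We call $f$:

- a *ridge filter* if $\omega$ is a real multiple of a point mass in $(0,\infty)$;
- a *ridge mixture* if $\omega$ is a real multiple of a probability measure on $(0,\infty)$;
- *regular* if $\omega$ is a finite complex measure on $\mathcal S_\theta=\{s\ne0:|\arg s|\le\pi-\theta\}$ for some $\theta\in(0,\pi/2]$.

By Löwner's theorem [19, Chapter V], a filter $f$ is a ridge mixture exactly when $f$ or $-f$ is operator monotone on $[0,\infty)$. A filter is regular whenever it is holomorphic in a sector around $(0,\infty)$ and approaches $f(0)$ and $f(\infty)$ at a polynomial rate in that sector. To see this, subtract $f(\infty)+(f(0)-f(\infty))r_1$ and apply Cauchy's formula along two rays.

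**Theorem 1.** *Let $f$ be a filter.*

*(a) If $f$ is a ridge mixture, then every $A$ has a sketch with zero bias that never uses more than $d$ rows.*

*(b) If $f$ is not a ridge mixture, then there is $c_f>0$ with the following property. For every $\alpha\ge1$ there is a matrix $A$ on which every sketch of size $\alpha d$ has bias at least $c_f/\alpha$.*

*(c) If $f$ is regular, then there is $C_f$ such that, for every $\alpha\ge1$, every $A$ has a sketch of size $\alpha d$ with bias at most $C_f/\alpha$.*

If a ridge mixture has $f(0)=1$ and $f(\infty)=0$, then $xf(x)$ is nondecreasing. So part (b) applies to every filter with $f(0)=1$ that decays faster than $1/x$. Among the powers $(1+x/\lambda)^{-p}$, the exponent $p=1$ of [1] is the largest that can be debiased.

**Remark 2.** The lower bound holds for any number of workers, even if they are coordinated. A convex combination of outputs that each use at most $\alpha d$ rows is the expectation under some sketch of size $\alpha d$. Its error on the hard matrix is therefore at least $c_f/\alpha$.

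| Filter | Method | Any sketch | Accurate sketch |
|---|---|---|---|
| $(1+x/\lambda)^{-1}$ | ridge, one Newton step | $0$, by [1] | $0$ |
| $(1+x/\lambda)^{-p}$, $0<p<1$ | inverse-root preconditioning | $0$ | $\Theta(1/\alpha)$ |
| $(1+x/\lambda)^{-p}$, $p>1$ | several Newton steps | $\Theta(1/\alpha)$ | $\Theta(1/\alpha)$ |
| $e^{-tx}$ | early stopping | $\Theta(1/\alpha)$ | $\Theta(1/\alpha)$ |
| $(1+(x/\lambda)^p)^{-1}$, $p>1$ | smooth spectral cutoff | $\Theta(1/\alpha)$ | $\Theta(1/\alpha)$ |

*Table 1: Optimal worst-case bias at size $m=\alpha d$, for large $\alpha$. All listed filters are regular. The last column refers to Theorem 3.*

### 1.2 Lower Bounds for Accurate Sketches

The sketches in Theorem 1(a) use large weights and do not approximate $\Sigma$. In contrast, the convergence rate $1/(\alpha q)$ of [1] relies on a sketch that is both unbiased and a spectral approximation. Among regular filters, only ridge filters allow both properties, even under a weak notion of approximation.

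Let $A$ have full column rank. Call a sketch *$(\epsilon,\delta)$-accurate* if the expected fraction of eigenvalues of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ outside $[1-\epsilon,1+\epsilon]$ is at most $\delta$. Every subspace embedding with distortion $\epsilon$ and failure probability $\delta$ qualifies.

**Theorem 3.** *Let $f$ be a regular filter.*

*(a) If $f$ is a ridge filter and $\alpha\ge2$, then every $A$ of full column rank has a sketch of size $\alpha d$ with zero bias that is $(\epsilon,288\,\epsilon^{-4}\alpha^{-2})$-accurate for all $\epsilon\in(0,1)$.*

*(b) Otherwise there are $\epsilon,c>0$, depending only on $f$, with the following property. For every $\alpha\ge1$ there is a matrix $A$ of full column rank on which every $(\epsilon,c/\alpha)$-accurate sketch of size $\alpha d$ has bias at least $c/\alpha$.*

Part (a) is the result of [1] together with a moment calculation. The new statement is part (b).

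### 1.3 Related Work

The closest lower bound is due to Dereziński, Liao, Dobriban and Mahoney [2, Theorem 10]. They exhibit one i.i.d. row sampling distribution whose inversion bias is $\Omega(d/m)$ under every scalar correction. That obstruction depends on the sampler. Niu, Liao, Ling and Mahoney [3] reduce the bias to $\tilde O((d/m)^{3/2})$ with row-dependent weights, and surrogate sketches remove it. Our bounds hold for all distributions and all weights. To our knowledge, no earlier work characterizes the functions that can be debiased.

Other exact corrections for the inverse include determinantal averaging [4] and a calibration with a fixed number of rows [5]. For random projections, scaled regularization holds asymptotically [6, 7, 8, 9]. A different approach lets the local function differ from the target. This is how bias is reduced for smooth functionals of a covariance matrix [10]. See also [11] for sketched ridge regression, and [12] for local gradient flows that approximate a Newton step. Such estimators fall outside Definition 1, and Theorem 1 shows when something of this kind is necessary.

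Our proofs use several known ideas. The constructions rely on the expected projection formula for determinantal point processes (see [14]) and on leveraged volume sampling [13]. For one fixed, bounded weight vector, Lemma 5 is a standard deterministic equivalent [15]. We make it uniform over all weights using concentration as in [16] and a truncation argument. The kernels in Proposition 7 are of the kind Biane [17] associated with free convolutions, and the study of their compositions follows the viewpoint of iterated random functions [18].

## 2 Surrogate Sketches for Spectral Filters

In this section we prove the positive results. Let $A_S$ denote the rows of $A$ indexed by $S$.

### 2.1 Ridge Mixtures

Let $\Pi_S$ be the projection onto $\ker A_S$. The Cauchy–Binet formula gives
$$\det(I+s\Sigma+yy^\top)=\sum_Ss^{|S|}\det(A_SA_S^\top)\,(1+y^\top\Pi_Sy).$$
The left side also equals $\det(I+s\Sigma)(1+y^\top r_s(\Sigma)y)$. This yields the known identity
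$$r_s(\Sigma)=\sum_S\frac{s^{|S|}\det(A_SA_S^\top)}{\det(I+s\Sigma)}\,\Pi_S,\tag{1}$$
whose coefficients sum to one.

**Proof of Theorem 1(a).** We may assume that $f=\int r_s\,\pi(ds)$ for a probability measure $\pi$. Let $\mathcal I$ be the family of linearly independent sets of rows. Integrating (1) gives $f(\Sigma)=\sum_{S\in\mathcal I}\rho(S)\Pi_S$, where $\rho$ is a strictly positive probability vector.

Applying the same formula to $\sqrt t A_S$ gives
$$f(tA_S^\top A_S)=\sum_{T\subseteq S}Q_t(S,T)\,\Pi_T$$
for a stochastic matrix $Q_t$ on $\mathcal I$. By dominated convergence, $Q_t(S,S)\to1$ as $t\to\infty$. Hence, for large $t$, the matrix $Q_t$ is invertible and $\rho_t=\rho Q_t^{-1}$ is a probability vector.

Draw $S\sim\rho_t$ and give its rows the weight $t$. Then $|S|\le d$ and
$$\mathbb Ef(\hat\Sigma)=\sum_T(\rho_tQ_t)(T)\,\Pi_T=f(\Sigma).\qquad\blacksquare$$

As $t\to\infty$, the expected size of this sketch tends to $\operatorname{tr}(I-f(\Sigma))$, which generalizes $d_\lambda$. No unbiased sketch is smaller, because $\operatorname{tr}(I-f(\hat\Sigma))\le\operatorname{rank}\hat\Sigma$.

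### 2.2 Regular Filters

After restricting to the row space and discarding zero rows, we may assume that $A$ has full column rank and that the leverage scores $\ell_i=a_i^\top\Sigma^{-1}a_i$ are positive. Fix $\alpha\ge2$ and $\lambda\ge0$, and let $\tau=1/(\alpha-1)$.

Independently draw counts $M_i\sim\mathrm{Poisson}(\ell_i/\tau)$ and a set $S$ of at most $d$ rows with $\Pr(S)\propto\lambda^{d-|S|}\det(A_SA_S^\top)$, where $0^0=1$. Set
$$w_i=\frac\tau{\ell_i}\big(M_i+\mathbf 1_{[i\in S]}\big).\tag{2}$$
This is a sketch of size $\alpha d$. For $\lambda>0$ it is a surrogate sketch, with the scaling of the regularizer moved into the weights. Lemmas 4 and 13 of [1] state that it satisfies
$$\mathbb E(\hat\Sigma+\lambda I)^{-1}=(\Sigma+\lambda I)^{-1}.\tag{3}$$

**Lemma 4.** *The sketch (2) is $(\epsilon,72\tau^2/\epsilon^4)$-accurate for all $\epsilon\in(0,1)$. If $\lambda=0$, then $\mathbb E\hat\Sigma=(1+\tau)\Sigma$ and $\mathbb E\hat\Sigma^{-1}\preceq\Sigma^{-1}$.*

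The proof is in Appendix A. Together with (3), the lemma gives Theorem 3(a). We will also use the elementary bound
$$|1+sx|\ge\sin\theta\cdot\max\{1,|s|x\}\qquad(s\in\mathcal S_\theta,\ x\ge0).\tag{4}$$

**Proof of Theorem 1(c).** Since $f$ is bounded, we may assume $\alpha\ge2$. Take (2) with $\lambda=0$ and divide the weights by $1+\tau$. By Lemma 4, the matrix $\Delta=\hat\Sigma-\Sigma$ now satisfies $\mathbb E\Delta=0$ and
$$\mathbb E[\Delta\hat\Sigma^{-1}\Delta]=\Sigma\,\mathbb E[\hat\Sigma^{-1}]\,\Sigma-\Sigma\preceq\tau\Sigma.$$

For $s\in\mathcal S_\theta$, put $R=r_s(\Sigma)$ and $\hat R=r_s(\hat\Sigma)$. The resolvent identity gives $\mathbb E\hat R-R=s^2R\,\mathbb E[\Delta\hat R\Delta]\,R$. By (4),
$$\|\hat\Sigma^{1/2}\hat R\hat\Sigma^{1/2}\|\le\frac1{|s|\sin\theta},\qquad\|\Sigma^{1/2}R\|^2\le\frac1{|s|\sin^2\theta}.$$
For unit vectors $y,z\in\mathbb C^d$, the Cauchy–Schwarz inequality then gives
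$$|y^*(\mathbb E\hat R-R)z|\le\frac{|s|}{\sin\theta}\,\mathbb E\Big[\|\hat\Sigma^{-1/2}\Delta R^*y\|\,\|\hat\Sigma^{-1/2}\Delta Rz\|\Big]\le\frac\tau{\sin^3\theta}.$$
Integrating against $\omega$ completes the proof. $\blacksquare$

Dividing by $1+\tau$ adds at most $\tau$ to the accuracy parameter $\epsilon$. So this sketch also gives the upper bounds in the last column of Table 1.

## 3 Scaled Regularization for Arbitrary Row Weights

Our hard matrices have Gaussian rows. We show that, on such a matrix, every reweighting acts on the block traces of a ridge filter as a change of regularizer. This holds even if the weights are chosen after seeing the matrix.

Fix positive numbers $h_0,\dots,h_k$, positive rationals $p_0,\dots,p_k$ summing to one, and an integer $L\ge1$. Let $d\to\infty$ through values for which each $p_jd$ is an integer, and put $n=Ld$. Let $P_0,\dots,P_k$ be the projections onto disjoint blocks of $p_jd$ coordinates, and let $\Lambda=\sum_jh_jP_j$. Let $Z\in\mathbb R^{n\times d}$ have i.i.d. $\mathcal N(0,1/d)$ entries, and write $y_i^\top$ for the rows of $Z\Lambda^{1/2}$. For $u\in\mathbb R^n_{\ge0}$ define
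$$G(u)=\Big(I+\sum_iu_iy_iy_i^\top\Big)^{-1},\qquad F_j(u)=\frac{\operatorname{tr}P_jG(u)}{p_jd}.$$

Finally, put $g(x)=\sum_jp_jh_j/(1+xh_j)$ and $\chi(x)=xg(x)$. Let $\sigma(u)\ge0$ be the solution of
$$\chi(\sigma)=\frac1d\sum_i\frac{u_ig(\sigma)}{1+u_ig(\sigma)}.\tag{5}$$
The left side increases strictly from $0$ to $1$, and the right side is nonincreasing with limit $0$. So the solution exists, is unique, and is nondecreasing in $u$.

Equation (5) generalizes scaled regularization. If $m$ of the weights equal $d/(m\lambda')$ and the others vanish, then $\lambda=1/\sigma$ satisfies $\lambda'=\lambda(1-d_\lambda/m)$, where $d_\lambda=d\,\chi(1/\lambda)$.

**Lemma 5.** *As $d\to\infty$, in probability,*
$$\max_j\ \sup_{u\in\mathbb R^n_{\ge0}}\big|F_j(u)-r_{\sigma(u)}(h_j)\big|\to0.$$

The next lemma is where sparsity enters. It says that a sparse reweighting moves any two regularizers closer together on the logarithmic scale.

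**Lemma 6.** *Let $u$ have $N\ge1$ nonzero entries, let $0<s<s'$, and put $\sigma=\sigma(su)$ and $\sigma'=\sigma(s'u)$. Then*
$$\chi(\sigma')-\chi(\sigma)\le\frac Nd\Big(\log\frac{s'}s-\log\frac{\sigma'}\sigma\Big).$$

Both lemmas are proved in Appendix B. In Appendix C we pass to a limit in which most eigenvalues of $\Lambda$ equal one and the others become dense in $(0,\infty)$. This reduces the matrix problem to a scalar one.

To state the result, extend $r_s(x)$ to $s,x\in[0,\infty]$. We set $r_s(0)=1$ and $r_s(\infty)=0$ for all $s$, and use continuity in $s$ otherwise. For a Markov kernel $K$, write $Kf(h)=\int f(x)K(h,dx)$.

**Proposition 7.** *Let $f$ be a filter. Suppose that every $A$ of full column rank has a sketch of size $\alpha d$ with bias at most $\beta$. Then there is a random triple $(K,\phi,\nu)$ with the properties below. Here $K$ is a Markov kernel on $[0,\infty]$, the map $\phi:[0,\infty]\to[0,\infty]$ is nondecreasing, and $\nu\ge0$ has $\mathbb E\nu\le\alpha$.*

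*(i) $Kr_s=r_{\phi(s)}$ for all $s\in[0,\infty]$.*

*(ii) Either $\phi\equiv0$, or $\phi\equiv\infty$, or $\phi$ maps $(0,\infty)$ into itself and, for $0<s<s'<\infty$,*
$$\frac1{1+\phi(s)}-\frac1{1+\phi(s')}\le\nu\Big(\log\frac{s'}s-\log\frac{\phi(s')}{\phi(s)}\Big).$$

*(iii) $|\mathbb EKf(h)-f(h)|\le\beta$ for all $h\in[0,\infty]$.*

*(iv) If the sketches can be taken $(\epsilon,\delta)$-accurate, then also $\mathbb EK(1,\{x:|x-1|>2\epsilon\})\le\delta$.*

## 4 Bias Analysis

### 4.1 Arbitrary Sketches

The idea is to apply the kernel of Proposition 7 many times. Each application changes $f$ by at most $\beta$. After many more than $\alpha$ applications, the contraction in (ii) has turned any filter into an approximate ridge mixture. If $\alpha\beta$ is small, then $f$ was close to a ridge mixture from the start.

**Proof of Theorem 1(b).** Suppose that no constant $c_f$ works. Then for every $c\in(0,1)$ there is $\alpha\ge1$ for which Proposition 7 applies with $\beta=c/\alpha$. We show that $f$ is a ridge mixture.

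*Step 1: iteration.* Let $\bar K=\mathbb EK$. Markov kernels do not increase the supremum norm, so (iii) gives
$$\|\bar K^tf-f\|_\infty\le t\beta.\tag{6}$$
Take i.i.d. copies $(K_t,\phi_t,\nu_t)$. Starting from $s_0=1$ and $s_0'=2$, define $s_t=\phi_t(s_{t-1})$ and $s'_t=\phi_t(s'_{t-1})$. Since $\bar K^t=\mathbb E[K_t\cdots K_1]$, property (i) gives
$$\bar K^tr_1=\mathbb E\,r_{s_t},\qquad\bar K^tr_2=\mathbb E\,r_{s'_t}.\tag{7}$$

*Step 2: the two trajectories approach each other.* By (ii) and induction, either $s_t=s_t'$ or $0<s_t<s'_t<\infty$. Let $D_t=0$ in the first case and $D_t=\log(s'_t/s_t)$ in the second. Put $\gamma_t=r_{s_t}(1)-r_{s'_t}(1)\in[0,1]$. Then
$$D_t\le D_{t-1}\qquad\text{and}\qquad\gamma_t\le\nu_t(D_{t-1}-D_t).$$
Both claims are trivial if $s_t=s_t'$. Otherwise $\gamma_t>0$, and both follow from (ii). Using $\gamma_t\le\sqrt{\gamma_t}$, the Cauchy–Schwarz inequality and $D_0=\log2<1$, we get
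$$\sum_{t=1}^T\mathbb E\gamma_t\le\Big(\sum_{t=1}^T\mathbb E\nu_t\Big)^{1/2}\Big(\mathbb E\sum_{t=1}^T(D_{t-1}-D_t)\Big)^{1/2}\le\sqrt{T\alpha}.$$
Choose $T=\lceil\alpha/\sqrt c\,\rceil$. Then some $t\le T$ has $\mathbb E\gamma_t\le c^{1/4}$, and this $t$ satisfies $t\beta\le2\sqrt c$. Let $\pi_c$ be the law of $s_t$.

*Step 3: comparison with a mixture.* The function $f-f(\infty)-(f(0)-f(\infty))r_1$ is continuous and vanishes at $0$ and $\infty$. Also, $r_1-r_2$ is positive on $(0,\infty)$. So for each $\eta>0$ there is $C_\eta$, depending only on $f$ and $\eta$, with
$$\big|f-f(\infty)-(f(0)-f(\infty))r_1\big|\le\eta+C_\eta(r_1-r_2)\quad\text{on }[0,\infty].\tag{8}$$
Fix $h\in(0,\infty)$. Comparing derivatives in $s$ shows that $r_{s_t}(h)-r_{s'_t}(h)\le\max\{h,1/h\}\,\gamma_t$. Applying $\bar K^t$ to (8) and using (6) and (7), we obtain
$$\Big|f(h)-f(\infty)-(f(0)-f(\infty))\int r_s(h)\,\pi_c(ds)\Big|\le2\sqrt c+\eta+C_\eta\max\{h,1/h\}\,c^{1/4}.$$

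Let $c\to0$ along a sequence on which $\pi_c$ converges weakly to a probability measure $\pi$ on $[0,\infty]$. Then let $\eta\to0$. This gives
$$f(h)=f(\infty)+(f(0)-f(\infty))\int r_s(h)\,\pi(ds)\qquad(0<h<\infty).$$
If $f(0)=f(\infty)$, then $f$ is constant. Otherwise, letting $h\to\infty$ and $h\to0$ shows that $\pi(\{0\})=\pi(\{\infty\})=0$. In both cases $f$ is a ridge mixture. $\blacksquare$

### 4.2 Accurate Sketches

For an accurate sketch, the measure $\mu=K(1,\cdot)$ is concentrated near $1$, so we can expand $Kf$ to second order. We use the bounded coordinate
$$\xi(x)=2-4r_1(x)=\frac{2(x-1)}{x+1}$$
and the moments
$$m_1=\int\xi\,d\mu,\qquad m_2=\int\xi^2d\mu,\qquad m_3=\int|\xi|^3d\mu,\qquad v=m_2-m_1^2.$$
Write $f[h,h,y]=\frac{\partial}{\partial h}\frac{f(h)-f(y)}{h-y}$ for the second divided difference. The next two lemmas are proved in Appendix D.

**Lemma 8.** *Let $f$ be regular and $h\in(0,\infty)$. For every kernel satisfying (i),*
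$$Kf(h)-f(h)=hf'(h)\Big(m_1+\frac{m_2}2\Big)+\frac{h^2f''(h)}2\,m_1^2+hf[h,h,1]\,v+O(m_3),$$
*with a constant depending only on $f$ and $h$.*

**Lemma 9.** *If $f$ is regular and is not a ridge filter, then for $y=1$ or $y=2$ the functions $f'(h)$, $hf''(h)$ and $f[h,h,y]$ of $h$ are linearly independent.*

A random rescaling of the weights contributes to the first two terms in Lemma 8, while sparsity forces the third. By Lemma 9, these terms cannot cancel unless $f$ is a ridge filter.

**Proof of Theorem 3(b).** Replacing $f(x)$ by $f(yx)$ amounts to rescaling $A$, so assume that Lemma 9 holds with $y=1$. Suppose that every $A$ of full column rank has an $(\epsilon,\delta)$-accurate sketch of size $\alpha d$ with bias at most $\beta$, and apply Proposition 7.

Choose three values of $h$ at which the three coefficient functions in Lemma 8 form an invertible matrix. Taking expectations and using (iii), we obtain
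$$\mathbb Em_2=\mathbb Em_1^2+\mathbb Ev\le C(\beta+\mathbb Em_3),$$
where $C\ge1$ depends only on $f$. Since $|\xi|\le\min\{2,2|x-1|\}$, property (iv) gives $\mathbb Em_3\le4\epsilon\,\mathbb Em_2+8\delta$. With $\epsilon=1/(8C)$, this yields
$$\mathbb Em_2\le2C(\beta+8\delta).\tag{9}$$

We claim that $m_2\ge1/(2(\nu+1))$. This is clear if $|m_1|>1$, so let $|m_1|\le1$. Put $F(s)=\int r_s\,d\mu=1/(1+\phi(s))$, and let
$$\kappa=F(1)(1-F(1))=\frac{4-m_1^2}{16}\in\Big[\frac3{16},\frac14\Big].$$
In particular, the third case of (ii) applies. With $V=\operatorname{Var}_\mu(r_1)=v/16$, we have
$$-F'(1)=\int r_1(1-r_1)\,d\mu=\kappa-V,\qquad(\log\phi)'(1)=1-\frac V\kappa.$$
Take $s=1$ in (ii), divide by $s'-1$, and let $s'\downarrow1$. This gives $\kappa-V\le\nu V/\kappa$. Hence $v\ge16\kappa^2/(\nu+\kappa)\ge1/(2(\nu+1))$, which proves the claim.

By Jensen's inequality, $\mathbb Em_2\ge1/(4\alpha)$. This contradicts (9) when $\beta=\delta=c/\alpha$ and $c<1/(72C)$. $\blacksquare$

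## 5 Conclusion

Row sampling can debias a filter exactly when the filter is operator monotone up to sign. For every other regular filter, the optimal worst-case bias has order $d/m$. Among accurate sketches, the same floor applies to all regular filters except the ridge filters of [1].

These results concern workers that apply the target filter, with any rescaling of its argument. The lower bounds use compactness, so they give neither explicit constants nor the smallest dimension of a hard matrix. That dimension must grow with $\alpha$, since by Carathéodory's theorem $d(d+1)/2$ reweighted rows reproduce $\Sigma$. Theorem 1(a) is an existence result, and we do not give an efficient exact sampler for it.

## References

[1] M. Dereziński, B. Bartan, M. Pilanci, M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. NeurIPS, 2020. arXiv:2007.01327.

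[2] M. Dereziński, Z. Liao, E. Dobriban, M. W. Mahoney. Sparse sketches with small inversion bias. COLT, 2021. arXiv:2011.10695.

[3] C. Niu, Z. Liao, Z. Ling, M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583.

[4] M. Dereziński, M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.

[5] K. Rhee. Exact calibration and sharp risk geometry for volume-sampled ridge regression. arXiv:2610.07721.

[6] D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751.

[7] P. Patil, D. LeJeune. Asymptotically free sketched ridge ensembles: risks, cross-validation, and tuning. arXiv:2310.04357.

[8] F. Zhang, M. Pilanci. Optimal shrinkage for distributed second-order optimization. ICML, 2023.

[9] E. Romanov, F. Zhang, M. Pilanci. Newton meets Marchenko–Pastur: massively parallel second-order optimization with Hessian sketching and debiasing. arXiv:2410.01374.

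[10] V. Koltchinskii. Asymptotically efficient estimation of smooth functionals of covariance operators. J. Eur. Math. Soc., 2021.

[11] Y. Liu, F. Schäfer. Debiasing sketched ridge regression: a functional estimation perspective. arXiv:2611.41765.

[12] N. Subedi, I. Snahoshchenko, P. Zhao. Finite-time Hessian sketching below the effective-dimension threshold. arXiv:2612.31865.

[13] M. Dereziński, M. K. Warmuth, D. Hsu. Leveraged volume sampling for linear regression. NeurIPS, 2018.

[14] M. Mutný, M. Dereziński, A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. arXiv:1910.11561.

[15] F. Rubio, X. Mestre. Spectral convergence for a general class of random matrices. Statist. Probab. Lett., 2011.

[16] A. Guionnet, O. Zeitouni. Concentration of the spectral measure for large matrices. Electron. Commun. Probab., 2000.

[17] P. Biane. Processes with free increments. Math. Z., 1998.

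[18] P. Diaconis, D. Freedman. Iterated random functions. SIAM Review, 1999.

[19] R. Bhatia. *Matrix Analysis*. Springer, 1997.

## A Moment Bounds for Surrogate Sketches

**Proof of Lemma 4.** The vectors $e_i=\Sigma^{-1/2}a_i/\sqrt{\ell_i}$ have unit length and satisfy $\sum_i\ell_ie_ie_i^\top=I$. In particular, $\sum_{i,j}\ell_i\ell_j\langle e_i,e_j\rangle^2=d$. Write $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I=X_1+X_2$, where
$$X_1=\tau\sum_i(M_i-\mathbb EM_i)\,e_ie_i^\top,\qquad X_2=\tau\sum_{i\in S}e_ie_i^\top.$$
All cumulants of $M_i$ equal $\ell_i/\tau$, so
$$\mathbb E\operatorname{tr}X_1^4=\tau^3d+\tau^2\sum_{i,j}\ell_i\ell_j\big(2\langle e_i,e_j\rangle^2+\langle e_i,e_j\rangle^4\big)\le4\tau^2d.$$

The set $S$ is determinantal with marginal kernel $A(\Sigma+\lambda I)^{-1}A^\top$. Hence $\Pr(i\in S)\le\ell_i$, and $\Pr(i,j\in S)\le\ell_i\ell_j$ for $i\ne j$. It follows that $\mathbb E\operatorname{tr}X_2^2\le2\tau^2d$.

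By Weyl's inequality, the number of singular values of $X_1+X_2$ above $\epsilon$ is at most the total number of singular values of $X_1$ and $X_2$ above $\epsilon/2$. The expectation of this total is at most $(64/\epsilon^4+8/\epsilon^2)\tau^2d$, which proves accuracy.

For $\lambda=0$ we have $\Pr(i\in S)=\ell_i$, so $\mathbb Ew_i=1+\tau$. For the last claim, condition on $S$ in (3) and keep only the sets of size $d$. Their probabilities are $\det(A_S)^2/\det(\Sigma+\lambda I)$, and the discarded terms are positive semidefinite. The conditional law of $\hat\Sigma$ given $S$ does not depend on $\lambda$. Letting $\lambda\downarrow0$ and using monotone convergence gives $\mathbb E\hat\Sigma^{-1}\preceq\Sigma^{-1}$. $\blacksquare$

## B Uniform Guarantees over All Row Weights

**Proof of Lemma 5.** Constants may depend on $L$, the $h_j$ and $p_j$, and a truncation level $B$.

Let $Q_u(x)$ be the left side of (5) minus its right side, evaluated at $x$. The right side is nonincreasing, and $\chi(x)=\sum_jp_j(1-r_x(h_j))$ is a sum of increasing terms. Therefore, for all $x\ge0$,
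$$p_j\big|r_x(h_j)-r_{\sigma(u)}(h_j)\big|\le|\chi(x)-\chi(\sigma(u))|\le|Q_u(x)|.\tag{10}$$
Besides the $F_j$, we track the scores $l_i(u)=u_iy_i^\top G(u)y_i\in[0,1]$ through the sums
$$J_T(u)=\frac1d\sum_{i\in T}(1-l_i(u)),\qquad T\subseteq[n].$$

*Step 1: one bounded weight vector.* Fix $u\in[0,B]^n$. In this step, $o(1)$ denotes a term whose expected absolute value is $O(d^{-1/2})$, uniformly in $u$ and $T$.

Let $G_{-i}$ be $G$ with the $i$th term removed, and put $\hat g=\sum_jp_jh_jF_j$. Given $G_{-i}$, the quadratic form $y_i^\top G_{-i}P_jy_i$ has mean $h_j\operatorname{tr}(P_jG_{-i})/d$ and variance $O(1/d)$. The matrix $G_{-i}-G$ has trace norm at most one. Hence
$$y_i^\top G_{-i}P_jy_i=p_jh_jF_j+o(1),\qquad y_i^\top G_{-i}y_i=\hat g+o(1).$$

Let $\hat\sigma=\frac1d\sum_iu_i/(1+u_i\hat g)$. The identity $I-G=\sum_iu_iy_iy_i^\top G$ and the Sherman–Morrison formula give
$$p_j(1-F_j)=\frac1d\sum_i\frac{u_i\,y_i^\top G_{-i}P_jy_i}{1+u_i\,y_i^\top G_{-i}y_i}=\hat\sigma\,p_jh_jF_j+o(1).$$
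Thus $F_j=r_{\hat\sigma}(h_j)+o(1)$. This gives $\hat g=g(\hat\sigma)+o(1)$, and then $Q_u(\hat\sigma)=o(1)$. Using (10) and $1-l_i=(1+u_iy_i^\top G_{-i}y_i)^{-1}$, we conclude that
$$F_j(u)=r_{\sigma(u)}(h_j)+o(1),\qquad J_T(u)=\frac1d\sum_{i\in T}\frac1{1+u_ig(\sigma(u))}+o(1).\tag{11}$$

*Step 2: all bounded weight vectors.* Let $Y=\operatorname{diag}(u)^{1/2}Z\Lambda^{1/2}$. Then $G=(I+Y^\top Y)^{-1}$, and $1-l_i$ is the $i$th diagonal entry of $(I+YY^\top)^{-1}$. Both matrices are $1$-Lipschitz functions of $Y$ in Frobenius norm. For the first, this follows by differentiating and using $\|G\|\le1$ and $\|YG\|\le1/2$. The second follows by transposing $Y$.

So $F_j(u)$ and $J_T(u)$ are $O(1/d)$-Lipschitz functions of the standard Gaussian matrix $\sqrt dZ$. By Gaussian concentration, each deviates from its mean by more than $\eta$ with probability at most $2\exp(-c\eta^2d^2)$.

Restrict each $\sqrt{u_i}$ to a grid of spacing $\eta$. For fixed $\eta$, there are only $\exp(O(d))$ choices of $u$, $j$ and $T$. With probability tending to one, none of the corresponding deviations exceeds $\eta$.

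Rounding an arbitrary $u\in[0,B]^n$ to the grid changes $F_j$ and $J_T$ by $O(\eta\|Z\|_F/\sqrt d)$. This is $O(\eta)$ both in expectation and with probability tending to one. Since $\eta$ is arbitrary, the errors in (11) tend to zero in probability, uniformly over $u\in[0,B]^n$ and $T$.

*Step 3: unbounded weights.* Given any $u$, put $\bar u_i=\min\{u_i,B\}$, $T=\{i:u_i>B\}$ and $\bar\sigma=\sigma(\bar u)$. Let $h_*=\min_jh_j$ and define
$$\zeta=\min\Big\{1-\chi(\bar\sigma),\ \frac L{1+Bg(\bar\sigma)}\Big\}.$$
Since $1-\chi\le g/h_*$, bounding the minimum by the geometric mean gives $\zeta\le\sqrt{L/(Bh_*)}$.

We have $0\preceq G(u)\preceq G(\bar u)$, so $l_i(u)\le l_i(\bar u)$ for $i\notin T$. Because $\operatorname{tr}(I-G)=\sum_il_i$, Step 2 gives
$$0\le p_j\big(F_j(\bar u)-F_j(u)\big)\le\frac{\operatorname{tr}(G(\bar u)-G(u))}d\le\min\Big\{\frac{\operatorname{tr}G(\bar u)}d,\ J_T(\bar u)\Big\}\le\zeta+o(1).$$
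Here the $o(1)$ term tends to zero in probability, uniformly in $u$.

On the deterministic side, $\sigma(u)\ge\bar\sigma$ and
$$|Q_u(\bar\sigma)|=|Q_u(\bar\sigma)-Q_{\bar u}(\bar\sigma)|\le\frac L{1+Bg(\bar\sigma)}.$$
Together with (10) and $\chi\le1$, this gives $p_j|r_{\bar\sigma}(h_j)-r_{\sigma(u)}(h_j)|\le\zeta$. Hence
$$\sup_u|F_j(u)-r_{\sigma(u)}(h_j)|\le\frac2{p_j}\sqrt{\frac L{Bh_*}}+o(1).$$
Since $B$ is arbitrary, the lemma follows. $\blacksquare$

**Proof of Lemma 6.** For real $t$, define
$$b_i(t)=\frac{u_ie^t}{1+u_ie^t},\qquad b(t)=\frac1d\sum_ib_i(t).$$
The function $b$ is strictly increasing. By the Cauchy–Schwarz inequality over the $N$ nonzero terms,
$$\dot b=\frac1d\sum_ib_i(1-b_i)\le b-\frac dNb^2.$$
Consequently,
$$\frac{\mathrm d}{\mathrm dt}(t-\log b)=1-\frac{\dot b}b\ge\frac dN\,b\ge\frac dN\,\dot b.\tag{12}$$

At $t=\log(sg(\sigma))$, equation (5) gives $b(t)=\chi(\sigma)$, and so $t-\log b(t)=\log(s/\sigma)$. The same holds at $t'=\log(s'g(\sigma'))$. Moreover $t'\ge t$, because $\chi(\sigma')\ge\chi(\sigma)$. Integrating (12) from $t$ to $t'$ proves the claim. $\blacksquare$

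## C Reduction to Random Markov Kernels

We first note that the span of $1$ and the functions $r_s$, $0<s<\infty$, is dense in $C[0,\infty]$. Indeed, $(s-s')r_sr_{s'}=sr_s-s'r_{s'}$, so the closure of the span is an algebra, and the Stone–Weierstrass theorem applies.

**Proof of Proposition 7.** *The matrices.* Enumerate the positive rationals as $h_0=1,h_1,h_2,\dots$. For each $k\ge2$, use the construction of Section 3 with $p_0=1-1/k$ and $p_1=\dots=p_k=1/k^2$. Put $A=L^{-1/2}Z\Lambda^{1/2}$.

With probability tending to one, the singular values of $Z$ lie in $[\sqrt L-2,\sqrt L+2]$. For sufficiently large $L$, chosen independently of $d$, this implies that $A$ has full column rank and
$$\|\Sigma-\Lambda\|\le1/k,\qquad\|f(\Sigma)-f(\Lambda)\|\le1/k.$$
The second bound follows by approximating $f$ with a polynomial on a bounded interval. Now fix $d$ and a realization of $Z$ for which these bounds hold and the error in Lemma 5 is at most $1/k$.

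Let $w$ be the assumed sketch for this matrix. Let $\nu_k$ be its number of nonzero entries divided by $d$, and let $\phi_k(s)=\sigma(sw/L)$. For $j\le k$, define a random probability measure $\mu_{k,j}$ on $[0,\infty]$ by
$$\int\psi\,d\mu_{k,j}=\frac{\operatorname{tr}P_j\psi(\hat\Sigma)}{p_jd}.$$
For $j>k$, let $\mu_{k,j}$ be any fixed probability measure. Then $\mathbb E\nu_k\le\alpha$, and for $j\le k$ and $0<s<\infty$,
$$\Big|\int r_s\,d\mu_{k,j}-r_{\phi_k(s)}(h_j)\Big|\le\frac1k,\qquad\Big|\mathbb E\int f\,d\mu_{k,j}-f(h_j)\Big|\le\beta+\frac1k.\tag{13}$$

*The limit.* The collection $\big(\nu_k,(\mu_{k,j})_j,(\phi_k(s))_{s\in\mathbb Q_{>0}}\big)$ takes values in a countable product of compact metric spaces, where the scalar entries are viewed in $[0,\infty]$. By passing to a subsequence and using Skorokhod's representation, we may assume that it converges almost surely. Let $\nu$ and $\mu_j$ be the limits of $\nu_k$ and $\mu_{k,j}$. Fatou's lemma gives $\mathbb E\nu\le\alpha$.

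Define $\phi$ on $(0,\infty)$ by $1/(1+\phi(s))=\int r_s\,d\mu_0$, and extend it to $[0,\infty]$ by continuity. It is nondecreasing. It is identically $0$ or $\infty$ if $\mu_0$ is the point mass at $0$ or $\infty$. Otherwise it maps $(0,\infty)$ into itself. By (13), $\phi_k(s)\to\phi(s)$ for rational $s$, and
$$\int r_s\,d\mu_j=r_{\phi(s)}(h_j)$$
for every $j$. This identity extends to all $s\in(0,\infty)$ by continuity.

By the density statement above, the measures $\mu_j$ converge weakly whenever $h_j$ tends to some $h\in(0,\infty)$. Call the limit $K(h,\cdot)$, and let $0$ and $\infty$ be absorbing states. Density also shows that $K$ is jointly measurable in $h$ and the randomness.

*The four properties.* Property (i) holds for $0<s<\infty$ by construction. It extends to $s\in\{0,\infty\}$ by bounded convergence, because $s\mapsto r_s(x)$ is continuous on $[0,\infty]$ for each $x$.

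For (ii), suppose that $\phi$ is finite and positive on $(0,\infty)$, and take rational $s<s'$. Then $\phi_k(s)>0$ for large $k$, so Lemma 6 applies. At stage $k$ we have $|\chi(x)-x/(1+x)|\le1/k$ for all $x$. Passing to the limit gives (ii) for rational $s<s'$, and continuity gives the rest.

Property (iii) follows from (13) and bounded convergence, first for rational $h$ and then for all $h\in(0,\infty)$. It is trivial at $0$ and $\infty$.

For (iv), suppose that $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ has $N_+$ eigenvalues above $1+\epsilon$. Then $x^\top\hat\Sigma x\le(1+\epsilon)x^\top\Sigma x$ on a subspace of codimension $N_+$. On the range of $P_0$, which has codimension $d/k$, we have $|x^\top\Sigma x-\|x\|^2|\le\|x\|^2/k$. By the min–max principle, for large $k$ the matrix $\hat\Sigma$ has at most $N_++d/k$ eigenvalues above $1+2\epsilon$. The same argument applies below $1-2\epsilon$.

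The measure $p_0\mu_{k,0}$ is dominated by the empirical spectral distribution of $\hat\Sigma$. Hence, for large $k$,
$$\mathbb E\,\mu_{k,0}\{x:|x-1|>2\epsilon\}\le\frac{\delta+2/k}{1-1/k}.$$
This set is open in $[0,\infty]$, so the portmanteau theorem and Fatou's lemma give (iv). $\blacksquare$

## D Second Order Expansions

**Proof of Lemma 8.** It suffices to prove the expansion for $f=r_s$, uniformly over $s\in\mathcal S_\theta$. Integrating against $\omega$ then gives the general case, with differentiation under the integral justified by (4).

The derivatives of $r_s(x)$ with respect to $\log x$ are polynomials in $r_s(x)$, so they are uniformly bounded by (4). Since $x-1=\xi+\xi^2/2+O(|\xi|^3)$ near $x=1$, Taylor's theorem gives
$$r_s(x)=\frac1{1+s}-\frac s{(1+s)^2}\Big(\xi+\frac{\xi^2}2\Big)+\frac{s^2}{(1+s)^3}\,\xi^2+O(|\xi|^3)$$
for $|\xi|\le1$. The same estimate holds for $|\xi|>1$, because all terms are bounded. With $F=Kr_s(1)$ and $F_0=1/(1+s)$, we get
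$$F-F_0=-\frac s{(1+s)^2}\Big(m_1+\frac{m_2}2\Big)+\frac{s^2}{(1+s)^3}\,m_2+O(m_3).\tag{14}$$

Put $E=h+(1-h)F$ and $E_0=h+(1-h)F_0=(1+sh)/(1+s)$. For $s>0$, property (i) gives $E\cdot Kr_s(h)=F$. By analytic continuation, this holds on $\mathcal S_\theta$. It implies $E\,(1-(1-h)Kr_s(h))=h$, so $1/E$ is uniformly bounded. So is $1/E_0$, by (4). Expanding $F/E$ therefore gives
$$Kr_s(h)-r_s(h)=\frac h{E_0^2}(F-F_0)-\frac{h(1-h)}{E_0^3}(F-F_0)^2+O(|F-F_0|^3).$$

Substitute (14), and use $|m_1|\le m_3^{1/3}$, $m_2\le m_3^{2/3}$ and $m_3\le8$. The right side becomes
$$-\frac{hs}{(1+sh)^2}\Big(m_1+\frac{m_2}2\Big)+\frac{h^2s^2}{(1+sh)^3}\,m_1^2+\frac{hs^2}{(1+s)(1+sh)^2}\,v+O(m_3).$$
The three coefficients are $hr_s'(h)$, $\frac12h^2r_s''(h)$ and $h\,r_s[h,h,1]$. $\blacksquare$

**Proof of Lemma 9.** Constants are ridge filters, so $f$ is not constant. A linear relation between $f'$ and $hf''$ would make $f'$ a multiple of a power of $h$. This is impossible for a bounded nonconstant function on $(0,\infty)$.

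So if the lemma fails, $f[h,h,y]$ lies in the span of $f'$ and $hf''$ for both $y=1$ and $y=2$. Integrating in $h$ gives constants $a_y,b_y,c_y$ with
$$\frac{f(h)-f(y)}{h-y}=a_yf(h)+b_y\,hf'(h)+c_y,\qquad y=1,2.\tag{15}$$

If some $b_y=0$, then (15) expresses $f$ as a ratio of two affine functions. Being bounded on $(0,\infty)$, it is a ridge filter, which is a contradiction.

Otherwise, eliminate $hf'$ between the two equations. This gives $R_1f=R_2$ for rational functions $R_1$ and $R_2$, where $R_1\not\equiv0$ because it has a pole at $h=1$. Thus $f$ is rational, and (15) is an identity of rational functions. Since $f$ is nonconstant and bounded on $(0,\infty)$, it has a pole at some $z\in\mathbb C\setminus[0,\infty)$. At $z$, the term $b_yhf'(h)$ has a pole of strictly higher order than any other term in (15). This is again a contradiction. $\blacksquare$
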